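# Revisiting the Value Bounds of Experience Replay: A Revealed-Preference Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Prioritized experience replay ranks experiences by the magnitude of their temporal-difference error ($|\text{TD}|$). Li, Lu and Miao (2021) justified this choice by bounding three value metrics of experience: from above by a multiple of $|\text{TD}|$ in Q-learning, and in terms of $|\text{TD}|$ times an action probability in soft Q-learning. We derive all eight of their inequalities from one chain of two comparisons: the new policy is at least as good as the old one under the new Q-function, and the reverse holds under the old Q-function. The argument is the same for both algorithms. It uses no derivatives, no convexity of LogSumExp, and no case analysis on the sign of the error. It also sharpens the bound on the policy improvement value, which shows why that metric has no matching lower bound.

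## 1 Introduction

An agent that learns from stored experiences must decide which ones to revisit. In reinforcement learning (RL), prioritized experience replay (Schaul et al., 2016) favors those with large $|\text{TD}|$. In neuroscience, Mattar and Daw (2018) proposed ranking memories by how much a backup adds to the agent's future reward. Other criteria start from regret, and lead to weights that involve both the TD error and how on-policy an experience is (Liu et al., 2021).

Li et al. (2021) connected the first two views. They split the value of a backup into an evaluation part and a policy part, and proved three theorems about the resulting metrics: upper bounds for Q-learning, and upper and lower bounds for soft Q-learning. Their proof, the only one we know of, treats each algorithm and each metric separately. It uses the non-expansiveness of the maximum, the convexity, monotonicity and gradient of LogSumExp, and the non-negativity of policy improvement. It splits four times on the sign of the TD error.

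We approach these theorems through a classical idea from economics. If two choices are optimal at two different prices, evaluating each choice at the other price bounds the change in payoff. This is the revealed-preference comparison of production theory (Varian, 1984), and it underlies the characterization of truthful auctions by Myerson (1981). Its entropy-regularized form is the two-sided Gibbs–Bogoliubov inequality of statistical mechanics (see Yukalov, 2013, Section 4.7; Reible et al., 2021). It applies here because greedy and softmax policies both maximize a score that is affine in the Q-function, a standard view in regularized RL (Geist et al., 2019).

In this work, we show that this comparison, made once, proves all three theorems at full strength. The theorems are due to Li et al. and the comparison is classical. Our contribution is the reduction of the former to the latter. No cited result is needed in the proofs.

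## 2 Motivation

### 2.1 Q-Learning and Experience Replay

Consider a Markov decision process with a finite action set $\mathcal A$ and discount factor $\gamma$. Replaying an experience $e_k=\{s_k,a_k,r_k,s_k'\}$ changes one entry of the estimated Q-function:

$$
Q_{\text{new}}(s_k,a)=Q_{\text{old}}(s_k,a)+\delta\,\mathbf 1_{a=a_k}. \tag{1}
$$

In Q-learning (Watkins and Dayan, 1992) with step size $\alpha>0$, the increment is $\delta=\alpha\,\text{TD}$, where

$$
\text{TD}=r_k+\gamma\max_{a}Q_{\text{old}}(s_k',a)-Q_{\text{old}}(s_k,a_k).
$$

The policies $\pi_{\text{old}}$ and $\pi_{\text{new}}$ are greedy for $Q_{\text{old}}$ and $Q_{\text{new}}$, with ties broken in any way. We only need policies at the state $s_k$, so we regard them as distributions on $\mathcal A$ and write

$$
p=\pi_{\text{old}}(a_k),\qquad p'=\pi_{\text{new}}(a_k),\qquad
\rho^{\min}_\pi=\min\{p,p'\},\qquad \rho^{\max}_\pi=\max\{p,p'\}.
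$$

### 2.2 Value Metrics of Experience

For $i\in\{\text{old},\text{new}\}$, define the *score* of a distribution $\pi$ on $\mathcal A$ by

$$
J_i(\pi)=\sum_a\pi(a)\,Q_i(s_k,a)+\beta\,\mathcal H(\pi). \tag{2}
$$

Here $\mathcal H(\pi)=-\sum_a\pi(a)\log\pi(a)$ is the entropy, with $0\log0=0$. The temperature is $\beta=0$ in Q-learning and $\beta>0$ in soft Q-learning (Section 4). The expected value of backup, the policy improvement value and the evaluation improvement value are

$$
\begin{aligned}
\text{EVB}&=J_{\text{new}}(\pi_{\text{new}})-J_{\text{old}}(\pi_{\text{old}}),\\
\text{PIV}&=J_{\text{new}}(\pi_{\text{new}})-J_{\text{new}}(\pi_{\text{old}}),\\
\text{EIV}&=J_{\text{new}}(\pi_{\text{old}})-J_{\text{old}}(\pi_{\text{old}}),
\end{aligned} \tag{3}
$$

so that $\text{EVB}=\text{PIV}+\text{EIV}$. For $\beta=0$ and deterministic greedy policies, these are equations (3)–(5) of Li et al. As in their theorems, the metrics are computed from the agent's estimated Q-functions.

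### 2.3 A Motivating Example

Let $\beta=0$, and let two actions have values $0$ and $1$. Suppose a replay raises the first value by $\delta=3$, so that the agent switches to the first action. There are four scores:

| | $\pi_{\text{old}}$ | $\pi_{\text{new}}$ |
|---|:---:|:---:|
| $J_{\text{old}}$ | **1** | 0 |
| $J_{\text{new}}$ | 1 | **3** |

EVB is the increase along the diagonal, here $2$. Each diagonal entry is the largest in its row, so EVB must lie between the increases down the two columns, here $0$ and $3$. A column increase is easy to compute, because the policy is held fixed. The general proof consists of this observation.

## 3 Bounds of Value Metrics of Experience in Q-Learning

We state the comparison for any temperature, so that it also covers Section 4.

**Theorem 3.1.** *Suppose that (1) holds with $\delta\in\mathbb R$, that $\pi_{\text{old}}$ maximizes $J_{\text{old}}$, and that $\pi_{\text{new}}$ maximizes $J_{\text{new}}$. Then*

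$$
|\text{EVB}|,\ |\text{EIV}|\in\big[\rho^{\min}_\pi|\delta|,\ \rho^{\max}_\pi|\delta|\big],
\qquad
0\le\text{PIV}\le(\rho^{\max}_\pi-\rho^{\min}_\pi)\,|\delta|. \tag{4}
$$

*Proof.* By (1) and (2), $J_{\text{new}}(\pi)-J_{\text{old}}(\pi)=\pi(a_k)\,\delta$ for every $\pi$. Using first the optimality of $\pi_{\text{new}}$ and then that of $\pi_{\text{old}}$, we obtain

$$
\underbrace{J_{\text{new}}(\pi_{\text{old}})-J_{\text{old}}(\pi_{\text{old}})}_{\text{EIV}\;=\;p\delta}
\;\le\;
\underbrace{J_{\text{new}}(\pi_{\text{new}})-J_{\text{old}}(\pi_{\text{old}})}_{\text{EVB}}
\;\le\;
\underbrace{J_{\text{new}}(\pi_{\text{new}})-J_{\text{old}}(\pi_{\text{new}})}_{p'\delta}. \tag{5}
$$

Hence each of EVB and EIV is $\delta$ times a number between $p$ and $p'$, which gives the first claim. Subtracting EIV throughout gives $0\le\text{PIV}\le(p'-p)\,\delta$, and so the second. $\square$

**Theorem 3.2** (Li et al., Theorem 3.1). *In Q-learning, each of $|\text{EVB}|$, $|\text{PIV}|$ and $|\text{EIV}|$ is at most $\alpha|\text{TD}|$.*

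*Proof.* An average of Q-values is at most their maximum, so greedy policies maximize (2) when $\beta=0$. Apply (4) with $\delta=\alpha\,\text{TD}$ and $0\le\rho^{\min}_\pi\le\rho^{\max}_\pi\le1$. $\square$

The chain (5) also describes the extreme cases for deterministic policies. If $a_k$ is selected neither before nor after the update, all three metrics vanish. If it is selected both times, then $\text{EVB}=\text{EIV}=\alpha\,\text{TD}$ and $\text{PIV}=0$.

## 4 Extension to Maximum-Entropy RL

To pass to soft Q-learning, we only have to check the hypotheses of Theorem 3.1.

### 4.1 Soft Q-Learning and Its Value Metrics

Fix $\beta>0$. Soft Q-learning (Haarnoja et al., 2017) uses the value functions and softmax policies

$$
V_i(s)=\beta\log\sum_a e^{Q_i(s,a)/\beta},\qquad
\pi_i(a)=e^{(Q_i(s_k,a)-V_i(s_k))/\beta},\qquad i\in\{\text{old},\text{new}\}. \tag{6}
$$

Its update is (1) with

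$$
\delta=\text{TD}^{\text{soft}}=r_k+\gamma V_{\text{old}}(s_k')-Q_{\text{old}}(s_k,a_k).
$$

In this setting we denote the metrics (3) by $\text{EVB}^{\text{soft}}$, $\text{PIV}^{\text{soft}}$ and $\text{EIV}^{\text{soft}}$. Expanding the scores gives equations (7)–(9) of Li et al.

### 4.2 Lower and Upper Bounds in Soft Q-Learning

**Theorem 4.1** (Li et al., Theorem 4.1). *In soft Q-learning, each of $|\text{EVB}^{\text{soft}}|$, $|\text{PIV}^{\text{soft}}|$ and $|\text{EIV}^{\text{soft}}|$ is at most $\rho^{\max}_\pi|\text{TD}^{\text{soft}}|$.*

*Proof.* The softmax policy $\pi_i$ maximizes $J_i$ (Appendix A.1). So (4) holds with $\delta=\text{TD}^{\text{soft}}$, and it implies the three upper bounds. $\square$

**Theorem 4.2** (Li et al., Theorem 4.2). *In soft Q-learning, $|\text{EVB}^{\text{soft}}|$ and $|\text{EIV}^{\text{soft}}|$ are at least $\rho^{\min}_\pi|\text{TD}^{\text{soft}}|$. This bound does not hold in general for $|\text{PIV}^{\text{soft}}|$.*

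*Proof.* The two lower bounds are part of (4). Appendix A.2 gives a counterexample for $\text{PIV}^{\text{soft}}$. $\square$

The entropy cancels at both ends of (5), which is why $\beta$ has no explicit role in the bounds. The exception in Theorem 4.2 also has a simple cause. EVB and EIV scale with the probability of the experienced action, whereas PIV is limited by the *change* in that probability.

## 5 Extension to Function Approximation Methods

For a parameterized Q-function $Q(s,a;\theta)$, Li et al. define the metrics using the target value in place of the updated value. The entry at $(s_k,a_k)$ moves to its target and the other entries are kept. This is (1) with $\delta$ equal to the TD error or the soft TD error. Hence Theorem 3.2 (with $\alpha=1$) and Theorems 4.1 and 4.2 apply as they stand.

The comparison also covers the actual parameter update, which may change every action's value. Let $Q_{\text{old}}=Q(\cdot,\cdot;\theta_t)$, $Q_{\text{new}}=Q(\cdot,\cdot;\theta_{t+1})$ and $\Delta(a)=Q_{\text{new}}(s_k,a)-Q_{\text{old}}(s_k,a)$. The two inequalities in (5) use only optimality, so for greedy or softmax policies they give

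$$
\text{EIV}=\sum_a\pi_{\text{old}}(a)\,\Delta(a)\;\le\;\text{EVB}\;\le\;\sum_a\pi_{\text{new}}(a)\,\Delta(a).
$$

## 6 Discussion

We have obtained the three theorems of Li et al. from the single chain (5). Its first inequality says that policy improvement has non-negative value, a fact that their proof already uses. Its second inequality is the same fact for the update run backwards. Thus one ingredient of the original proof, used twice, replaces all the others.

In the soft case, Li et al. reach the two bounds on EVB in (5) through tangent lines of LogSumExp, one sign at a time. Deriving them from optimality removes the need for smoothness, so greedy policies and ties are covered by the same line. Keeping the signs until the last step removes the case analysis and reduces the bound on PIV to a subtraction.

The proof of Theorem 3.1 uses no property of the entropy or of the set of allowed policies. The bounds (4) therefore hold for any fixed real-valued regularizer and any fixed class of policies, convex or not, provided the agent picks a maximizer before and after the update.

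## A Appendix

### A.1 Optimality of Softmax in Theorem 4.1

This is the Gibbs variational principle, and we include its standard proof. By (6), $Q_i(s_k,a)=V_i(s_k)+\beta\log\pi_i(a)$. Substitute this into (2) and use $\log x\le x-1$. For every distribution $\pi$,

$$
J_i(\pi)-J_i(\pi_i)=\beta\sum_{a:\,\pi(a)>0}\pi(a)\log\frac{\pi_i(a)}{\pi(a)}
\;\le\;\beta\sum_{a:\,\pi(a)>0}\big(\pi_i(a)-\pi(a)\big)\;\le\;0. \qquad\square
$$

### A.2 The Exception in Theorem 4.2

Take two actions and $Q_{\text{old}}\equiv0$, and choose $r_k$ so that $\text{TD}^{\text{soft}}=\beta\log t$ with $t>1$. Then $p=1/2$ and $p'=t/(t+1)$, so (4) gives

$$
\frac{|\text{PIV}^{\text{soft}}|}{\rho^{\min}_\pi|\text{TD}^{\text{soft}}|}\;\le\;\frac{p'-p}{p}\;=\;\frac{t-1}{t+1}\;<\;1.
$$

The ratio tends to $0$ as $t\to1$. Hence no positive constant multiple of $\rho^{\min}_\pi|\text{TD}^{\text{soft}}|$ is a lower bound for $|\text{PIV}^{\text{soft}}|$. $\square$
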